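# A Viscosity Iterative Algorithm for Concave Order-Preserving Nonexpansive Mappings and Hamilton–Jacobi Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove convergence theorems for the viscosity method that assume no smoothness of the norm. Let $T$ be a concave, order-preserving, nonexpansive self-mapping of an ordered Banach space, with a fixed point. Under weak compactness, Browder's path and Halpern's iteration with slowly varying parameters converge weakly to the same fixed point, which is the greatest solution of a system of convex inequalities. If $T$ is demicompact, or the space is a reflexive Banach lattice, the convergence is strong and extends to the general viscosity algorithm. The slow variation condition is necessary for this conclusion. We then treat the Lax–Oleinik semigroup of a Tonelli Hamiltonian on a closed manifold, with viscosity parameters $\alpha_n$ and averaging times $s_n\to\infty$. Under the usual parameter conditions, the algorithm converges uniformly to a viscosity solution of the critical Hamilton–Jacobi equation if $s_n\le c_0\log(1/\alpha_n)$, where $c_0$ depends on the Hamiltonian. The logarithmic order is optimal, and without a bound on $s_n$ the algorithm can diverge.

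*2020 Mathematics Subject Classification.* Primary: 47H09, 47H07; Secondary: 47H25, 35F21, 37J51.

*Keywords.* Viscosity approximation, nonexpansive semigroup, ordered Banach space, mean ergodic theorem, Mather measure, vanishing discount.

## 1. Introduction

In what follows $E$ is a real Banach space ordered by a closed convex cone $K$ with $K\cap(-K)=\{0\}$. Thus $x\le y$ means $y-x\in K$. The cone of positive continuous linear functionals is $K^*$. The fixed point set of a mapping $T:E\to E$ is $F(T)$. We call $T$ a *Bellman mapping* if, for all $x,y\in E$,

(i) $\|Tx-Ty\|\le\|x-y\|$;

(ii) $x\le y$ implies $Tx\le Ty$;

(iii) $T(tx+(1-t)y)\ge tTx+(1-t)Ty$ for $0\le t\le1$.

The dynamic programming operators of deterministic and stochastic control have these properties in the supremum norm. Convex mappings reduce to concave ones by passing to $x\mapsto -T(-x)$.

A *nonexpansive semigroup* $S=\{T(t):t\ge0\}$ consists of mappings satisfying (i), with $T(0)=I$, $T(s+t)=T(s)T(t)$ and continuous orbits. Its common fixed point set is $F(S)$, and its means are

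$$M_sx=\frac1s\int_0^sT(t)x\,dt .$$

In 1967, Browder [4] proved that for a nonexpansive $T$ with a fixed point in a Hilbert space, the path

$$u_t=tu+(1-t)Tu_t,\qquad 0<t<1, \tag{1}$$

converges strongly as $t\to0$. Halpern [11] introduced an explicit counterpart. We write it in the more general form

$$y_{n+1}=\alpha_nu+\beta_ny_n+\kappa_nT_ny_n,\qquad \kappa_n=1-\alpha_n-\beta_n. \tag{2}$$

Moudafi [17] replaced $u$ by a contraction $f$, and Marino and Xu [15] added a strongly positive operator $A$. This leads to the viscosity algorithm

$$x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)T_nx_n. \tag{3}$$

In 2010, Kang et al. [13] studied (3) with $T_n=M_{s_n}$ in Hilbert spaces. In 2017, Sahebi and Ebrahimi [21] combined it with equilibrium and variational inequality steps, under the conditions

$$\begin{gathered}\alpha_n\to0,\qquad \sum\alpha_n=\infty,\qquad 0<\liminf\beta_n\le\limsup\beta_n<1,\\ s_n\to\infty,\qquad \sup_n|s_{n+1}-s_n|<\infty .\end{gathered} \tag{4}$$

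Among their motivations they name Hamilton–Jacobi equations and control theory. The semigroups of those subjects, however, are nonexpansive in $C(X)$, and their fixed point sets need not be convex. The standard Banach space convergence theorems, such as those of Reich [20], Shioji and Takahashi [22] and Suzuki [25], require a smooth norm and do not apply. In general normed spaces there are sharp estimates of $\|y_n-Ty_n\|$ [3], but these do not give convergence of the iterates.

For Hamilton–Jacobi equations, convergence of the implicit path (1) is known as the vanishing discount problem. In 2016, Davini, Fathi, Iturriaga and Zavidovique [7] solved it for convex coercive Hamiltonians. There are versions for discrete Lax–Oleinik operators [8], second order Bellman equations [12] and nonlinear discounts [6, 18]. Ziliotto [29] gave a nonconvex counterexample. Fixed point sets of convex monotone nonexpansive mappings of $\mathbb R^n$ are described in [1].

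We show that order and concavity can replace the geometry of the norm.

- For a Bellman mapping with a fixed point, in any ordered Banach space, (1) and (2) have only one possible weak cluster point, provided the parameters vary slowly (Theorem 3.1). This one statement implies both the mean ergodic theorem for linear contractions and the convergence theorem of [7].
- If the mapping is demicompact, or $E$ is a reflexive Banach lattice, then (1), (2) and (3) converge strongly (Theorem 3.2). The slow variation condition cannot be weakened (Example 5.1).
- For Tonelli Hamiltonians on closed manifolds, (3) with $T_n=M_{s_n}$ converges under (4) when $s_n\le c_0\log(1/\alpha_n)$ (Theorem 4.1). The conclusion can fail when $c_0$ is replaced by a larger constant, and under (4) alone the iterates can diverge (Theorem 4.3).

The equilibrium and projection steps of [21] are Hilbert space constructions and are not considered here.

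Several ingredients have earlier sources. The separation argument in Section 3 is modelled on Yosida's proof of the mean ergodic theorem [28]. Mather measures were defined through a dual cone in [12], and approximate correctors are used in [5] to identify the limit of rescaled value functions. The momentum estimate in Section 4 is a form of Mather's crossing lemma [16].

## 2. Preliminaries

We always take $\alpha_n\in(0,1)$ and $\beta_n\ge0$ with $\alpha_n+\beta_n\le1$, and assume

(C1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(C2) $b:=\sup_n\beta_n<1$.

Put $\theta_n=\alpha_n/(1-\beta_n)$. A real sequence $\{e_n\}$ is *negligible* if

$$\sum_{k=1}^n|e_k|\prod_{j=k+1}^n(1-\alpha_j)\to0 .$$

The slow variation condition, imposed only where stated, is

(C3) $\{\theta_{n+1}-\theta_n\}$ is negligible.

It holds, for example, when $\{\theta_n\}$ is monotone. For $\beta_n=0$ it is Lorentz's strong regularity [14] of the weights generated by $\{\alpha_n\}$.

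The data in (3) are always assumed to satisfy

(A) $f:E\to E$ is $\lambda$-Lipschitz, $A$ is bounded and linear, $\|I-\rho A\|\le1-\rho\eta$ for all small $\rho>0$, and $\gamma>0$, $\gamma\lambda<\eta$.

Examples of such $A$ are self-adjoint strongly positive operators on a Hilbert space, and multiplication by a continuous function $\ge\eta$ on $C(X)$. No order property is required of $f$ or $A$.

**Lemma 2.1.** *Summable sequences and sequences that are $o(\alpha_n)$ are negligible. Negligibility is preserved by sums, by multiplication by bounded sequences, and by the shift $e_n\mapsto e_{n+1}$. If $\{e_n\}$ is negligible and real numbers $d_n$ satisfy*

$$d_{n+1}\le(1-\alpha_n)d_n+\alpha_n\varepsilon+e_n$$

*for large $n$, then $\limsup d_n\le\varepsilon$.*

*Proof.* The first assertion is Xu's lemma [27]. The second follows from the definition and $\alpha_n\to0$. For the third, iterate the inequality for $d_n-\varepsilon$. □

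**Lemma 2.2.** ([23]) *Let $\{y_n\}$ and $\{v_n\}$ be bounded in $E$, with $y_{n+1}=\beta_ny_n+(1-\beta_n)v_n$ and $0<\liminf\beta_n\le\limsup\beta_n<1$. If $\limsup(\|v_{n+1}-v_n\|-\|y_{n+1}-y_n\|)\le0$, then $\|v_n-y_n\|\to0$.*

One-sided errors will be measured by

$$\|x\|_+=\inf_{k\in K}\|x+k\| .$$

This function is sublinear, increasing and at most $\|x\|$. It is weakly lower semicontinuous and vanishes exactly when $x\le0$. In a Banach lattice it equals $\|x^+\|$, and for $K=\{0\}$ it is the norm.

If $T$ is order-preserving and nonexpansive, then $Tx-Ty\le T(x+k)-Ty$ for every $k\in K$. Hence

$$\|Tx-Ty\|_+\le\|x-y\|_+ . \tag{5}$$

We use two standard facts [2]. A reflexive Banach lattice is Dedekind complete, and its bounded monotone sequences converge in norm. Every sublinear mapping into a Dedekind complete vector lattice majorizes a linear mapping (the Hahn–Banach–Kantorovich theorem).

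**Lemma 2.3.** *Let $E$ be a reflexive Banach lattice.*

(i) *If $0\le g_n\le v_n$, $g_n\rightharpoonup0$ and $\{v_n\}$ converges in norm, then $g_n\to0$ in norm.*

(ii) *If $T$ is a Bellman mapping and $Tq=q$, there is a positive linear operator $P$ with $\|P\|\le1$ and $T(q+x)-q\le Px$ for all $x$.*

*Proof.* (i) Let $v=\lim v_n$. Since $\|g_n-g_n\wedge v\|\le\|v_n-v\|$, we may assume $g_n\le v$. Suppose, after passing to a subsequence, that $\|g_n\|\ge\varepsilon>0$.

Choose $m_n\in K^*$ with $\|m_n\|\le1$ and $m_n(g_n)\ge\varepsilon$. Put $m=\sum2^{-n}m_n$, and choose $n_k$ with $m(g_{n_k})\le2^{-k}$. The elements $h_j=\sup_{k\ge j}g_{n_k}$ satisfy $m(h_j)\le2^{1-j}$ and decrease to a norm limit $h\ge0$. Thus $m(h)=0$, and so $m_n(h)=0$ for all $n$. Now $\varepsilon\le m_{n_j}(h_j)\le\|h_j-h\|\to0$, a contradiction.

(ii) The mapping $\psi(x)=q-T(q+x)$ is convex and $\psi(0)=0$. The quotient $\psi(tx)/t$ is increasing in $t>0$ and bounded below by $-\psi(-x)$. Its infimum over $t>0$ is therefore a sublinear function of $x$ lying below $\psi$. Let $-P$ be a linear minorant of it. Then

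$$T(q+x)-q\le Px\le q-T(q-x).$$

For $x\ge0$ this gives $Px\ge0$ and $\|Px\|\le\|x\|$. Since $|Px|\le P|x|$, we get $\|P\|\le1$. □

For a convex set $\Sigma\subset E$ and a set $\mathcal M\subset E^*$, write

$$W(u)=\{w\in\Sigma:\ m(w)\le m(u)\text{ for all }m\in\mathcal M\}. \tag{6}$$

The next lemma reduces (3) to (2). The comparison in its proof follows Suzuki [24].

**Lemma 2.4.** *Suppose that every $W(u)$ has a greatest element $Qu$, and that $T_n$ are nonexpansive mappings fixing every $Qu$. Suppose also that (2) converges in norm to $Qu$ for all $u$ and $y_1$. Then $Q$ is nonexpansive and sunny, the latter meaning that*

$$Q(Qu+t(u-Qu))=Qu\qquad(t>0).$$

*Moreover, for every $x_1$, the sequence (3) converges in norm to the unique solution of*

$$\bar x=Q(\bar x-A\bar x+\gamma f(\bar x)). \tag{7}$$

*Proof.* With $y_1=u$, each $y_n$ is a nonexpansive function of $u$. Hence so is $Qu$.

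Let $q=Qu$ and $u'=q+t(u-q)$. Clearly $q\in W(u')$. Take $w\in W(u')$. If $t\le1$, then $w\in W(u)$. If $t>1$, then $q+(w-q)/t\in W(u)$. In both cases $w\le q$, so $Qu'=q$.

It follows that (7) is equivalent to $\bar x=Q((I-\rho A)\bar x+\rho\gamma f(\bar x))$ for any $\rho>0$. For small $\rho$ the right side is a contraction. So (7) has exactly one solution.

Put $u=\bar x-A\bar x+\gamma f(\bar x)$. In (2) we then have $y_n\to\bar x$, and hence $T_ny_n\to\bar x$. Write (3) as $x_{n+1}=V_nx_n$. For large $n$, $V_n$ has Lipschitz constant at most $1-(\eta-\gamma\lambda)\alpha_n$. Also

$$V_ny_n-y_{n+1}=\alpha_n\big(\gamma f(y_n)+(I-A)T_ny_n-u\big)=o(\alpha_n).$$

Thus

$$\|x_{n+1}-y_{n+1}\|\le(1-(\eta-\gamma\lambda)\alpha_n)\|x_n-y_n\|+o(\alpha_n).$$

Lemma 2.1, with $(\eta-\gamma\lambda)\alpha_n$ in place of $\alpha_n$, gives $x_n-y_n\to0$. □

## 3. Viscosity Iterative Algorithm

In a smooth space, the limit of the viscosity method is identified through the duality mapping. For a Bellman mapping $T$ we use instead the sets

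$$\Sigma=\{w\in E:w\le Tw\},\qquad \mathcal M=\{m\in K^*:m(Tx)\le m(x)\text{ for all }x\in E\}.$$

The set $\Sigma$ is convex because $T$ is concave. In this section $W(u)$ is defined by (6) with these sets. A greatest element of $W(u)$ solves a whole system of optimization problems, since it maximizes every positive functional over $W(u)$.

**Theorem 3.1.** *Let*

- *$T:E\to E$ be a Bellman mapping with $F(T)\neq\emptyset$,*
- *$u,y_1\in E$,*
- *$\{y_n\}$ be generated by (2) with $T_n=T$.*

*Suppose (C1)–(C3). Then*

(i) *$\{y_n\}$ is bounded and $\|y_n-Ty_n\|\to0$;*

(ii) *every weak cluster point of $\{y_n\}$ belongs to $W(u)$;*

(iii) *$\|w-y_n\|_+\to0$ for every $w\in W(u)$;*

(iv) *every weak cluster point of $\{y_n\}$ is the greatest element $Qu$ of $W(u)$ and is a fixed point of $T$. In particular, if $\{y_n\}$ is relatively weakly compact, then $y_n\rightharpoonup Qu$.*

*The same four statements hold for the path (1) as $t\to0$.*

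*Proof.* Put $G=I-T$ and $U_\theta x=\theta u+(1-\theta)Tx$. Then $G$ is convex, and

$$u_t=U_tu_t,\qquad y_{n+1}=\beta_ny_n+(1-\beta_n)U_{\theta_n}y_n .$$

**(i):** For $q\in F(T)$ we have $\|u_t-q\|\le\|u-q\|$ and, by induction, $\|y_n-q\|\le\max\{\|u-q\|,\|y_1-q\|\}$. In particular $Gu_t=t(u-Tu_t)\to0$.

Let $r_n=\|y_n-U_{\theta_n}y_n\|$. Then

$$\|y_{n+1}-U_{\theta_n}y_{n+1}\|\le\beta_nr_n+(1-\theta_n)\|y_{n+1}-y_n\|=(1-\alpha_n)r_n .$$

Hence

$$r_{n+1}\le(1-\alpha_n)r_n+|\theta_{n+1}-\theta_n|\,\|u-Ty_{n+1}\|.$$

By (C3) and Lemma 2.1, $r_n\to0$. Since $\theta_n\to0$, we get $Gy_n\to0$.

**(ii):** Let $q$ be a weak cluster point. For $m\in K^*$, the function $m\circ G$ is convex and continuous, hence weakly lower semicontinuous. By (i), $m(Gq)\le0$. As $K$ is closed and convex, this gives $Gq\le0$, that is, $q\in\Sigma$.

For $m\in\mathcal M$ we have

$$m(y_{n+1}-u)\le(1-\alpha_n)\,m(y_n-u),\qquad m(u_t-u)\le(1-t)\,m(u_t-u).$$

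So $\limsup m(y_n)\le m(u)$ and $m(u_t)\le m(u)$. In either case $m(q)\le m(u)$.

**(iii):** Consider

$$D=\{cGx+k:\ c>0,\ x\in E,\ k\in K\}.$$

Convexity of $G$ gives

$$c_1Gx_1+c_2Gx_2\ge(c_1+c_2)\,G\Big(\frac{c_1x_1+c_2x_2}{c_1+c_2}\Big),$$

so $D$ is a convex cone. It contains $K$ and $G(E)$, and therefore its dual cone is $\mathcal M$.

Let $w\in W(u)$. Every element of $\mathcal M$ is nonnegative at $u-w$, so $u-w\in\overline D$ by the separation theorem. Given $\varepsilon>0$, we can thus fix $c>0$ and $x\in E$ with

$$\|w-u+cGx\|_+\le\varepsilon .$$

For $0<\theta<\min\{1,1/c\}$ put $z_\theta=w+c\theta(x-w)$. Since $G$ is convex and $Gw\le0$, we have $Gz_\theta\le c\theta Gx$. Therefore

$$z_\theta-U_\theta z_\theta=\theta(z_\theta-u)+(1-\theta)Gz_\theta\le\theta(w-u+cGx)+c\theta^2(Tx-w).$$

With $C=c\|Tx-w\|$, we obtain

$$\|z_\theta-U_\theta z_\theta\|_+\le\theta(\varepsilon+C\theta). \tag{8}$$

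For the path, (5) and (8) give

$$\|z_t-u_t\|_+\le t(\varepsilon+Ct)+(1-t)\|z_t-u_t\|_+ .$$

Hence $\|z_t-u_t\|_+\le\varepsilon+Ct$.

For the iteration, write $z^n=z_{\theta_n}$ for large $n$. Then

$$\begin{aligned}z^{n+1}-y_{n+1}={}&(z^{n+1}-z^n)+\beta_n(z^n-y_n)\\&+(1-\beta_n)(z^n-U_{\theta_n}z^n)+\kappa_n(Tz^n-Ty_n).\end{aligned}$$

By (5) and (8), the numbers $d_n=\|z^n-y_n\|_+$ satisfy

$$d_{n+1}\le(1-\alpha_n)d_n+\alpha_n(\varepsilon+C\theta_n)+c\|x-w\|\,|\theta_{n+1}-\theta_n| .$$

Lemma 2.1 gives $\limsup d_n\le\varepsilon$. Since $z_\theta\to w$ as $\theta\to0$ and $\varepsilon$ is arbitrary, (iii) follows in both cases.

**(iv):** Let $q$ be a weak cluster point. By (iii) and weak lower semicontinuity, $\|w-q\|_+=0$ for every $w\in W(u)$. Together with (ii), this says that $q$ is the greatest element of $W(u)$.

From $q\le Tq$ we get $Tq\le T^2q$. Also $m(Tq)\le m(q)\le m(u)$ for $m\in\mathcal M$. Thus $Tq\in W(u)$, so $Tq\le q$. Hence $Tq=q$. □

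Take $K=\{0\}$, a linear contraction $T$, $\alpha_n=1/(n+1)$, $\beta_n=0$ and $y_1=u$. Then $y_n=\frac1n\sum_{k<n}T^ku$, and (ii) and (iii) say that a weak cluster point of these means is their norm limit. This is the mean ergodic theorem.

Recall that $T$ is *demicompact* if every bounded sequence with $z_n-Tz_n\to0$ has a norm convergent subsequence. This holds if $T$ maps bounded sets to relatively compact sets, and in particular if $\dim E<\infty$.

**Theorem 3.2.** *Let $T:E\to E$ be a Bellman mapping with $F(T)\ne\emptyset$, and let $T_n=T$. Suppose (C1)–(C3), (A), and one of the following:*

(a) *$T$ is demicompact;*

(b) *$E$ is a reflexive Banach lattice with positive cone $K$.*

*Then (1) and (2) converge in norm to $Qu$ for all $u$ and $y_1$, and $Q$ is a sunny nonexpansive retraction of $E$ onto $F(T)$. For every $x_1$, the sequence (3) converges in norm to the unique solution $\bar x\in F(T)$ of (7).*

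*Proof.* In case (a), norm convergence of (1) and (2) follows from Theorem 3.1(i) and (iv).

In case (b), Theorem 3.1 gives $y_n\rightharpoonup q=Qu$ and $\|(q-y_n)^+\|\to0$. Hence $(y_n-q)^+\rightharpoonup0$. Take $P$ from Lemma 2.3(ii) and define

$$v_1=y_1-q,\qquad v_{n+1}=\alpha_n(u-q)+\beta_nv_n+\kappa_nPv_n .$$

By induction, $y_n-q\le v_n$. Theorem 3.1, applied to $P$ with the cone $\{0\}$, shows that $\{v_n\}$ converges in norm. Since $(y_n-q)^+\le v_n^+$, Lemma 2.3(i) gives $(y_n-q)^+\to0$. Thus $y_n\to q$.

For the path, argue in the same way along any sequence $t\to0$, using

$$u_t-q\le t(I-(1-t)P)^{-1}(u-q).$$

The right side is the path (1) for $P$ with anchor $u-q$.

If $u\in F(T)$, then $u_t=u$, so $Q$ is a retraction onto $F(T)$. The remaining assertions follow from Lemma 2.4. □

The limit also satisfies the usual variational inequality. For $q\in F(T)$ and $t>0$, the properties of $Q$ give

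$$\|\bar x-q\|\le\|\bar x-q-t(A-\gamma f)\bar x\|.$$

Differentiating at $t=0^+$, we find $j$ in the duality set of $\bar x-q$ with $\langle(A-\gamma f)\bar x,j\rangle\le0$.

**Corollary 3.3.** *Let $S$ be a nonexpansive semigroup of Bellman mappings with $F(S)\neq\emptyset$. Suppose that $E$ is a reflexive Banach lattice, or that every $T(t)$, $t>0$, maps bounded sets to relatively compact sets. Fix $s>0$. Under (C1)–(C3) and (A), the sequence (3) with $T_n=M_s$ converges in norm to a point of $F(S)$ that does not depend on $x_1$.*

*Proof.* The mean $M_s$ is a Bellman mapping. We check the known identity $F(M_s)=F(S)$ (compare [26]). If $M_sz=z$, then $\psi(t)=\|T(t)z-z\|$ satisfies

$$\psi(t)\le\frac1s\int_0^s\psi(|t-r|)\,dr\qquad(0\le t\le s).$$

The integrand is continuous and vanishes at $r=t$. So $\psi$ cannot have a positive maximum on $[0,s]$, and $z\in F(S)$.

In the compact case, let $B$ be a closed ball centred in $F(S)$, and let $0<\tau<s$. The set $M_s(B)$ lies within $O(\tau)$ of the compact set $\overline{\operatorname{co}}\,T(\tau)B$. Hence $M_s(B)$ is relatively compact. In both cases Theorem 3.2 applies. □

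## 4. An Application to Hamilton–Jacobi Equations

Let $X$ be a compact connected smooth Riemannian manifold without boundary, and let $E=C(X)$ with its usual order. We consider

$$H(\xi,Dw(\xi))=0\quad\text{on }X. \tag{9}$$

The Hamiltonian is normalized by subtracting its critical value, so that (9) has viscosity solutions.

Suppose first that $H$ is continuous, and convex and coercive in the momentum. Let $Rg$ be the solution of $v+H(\xi,Dv)=g$. By the comparison principle, convexity and coercivity (see [7, Sections 2 and 3]), $R$ is a compact Bellman mapping. Its fixed points are the solutions of (9). For $T=R$ and $u=0$, the function $v=Ru_t$ solves $tv+H(\xi,Dv)=0$. Thus Theorem 3.2 contains the vanishing discount theorem of [7], and shows that the explicit iteration (2) has the same limit.

We now turn to growing averaging times, which Section 3 does not cover. Let $H$ be *Tonelli*, that is, $C^2$, superlinear in the momentum $p$, and with $\partial_p^2H$ positive definite. Let $L$ be its Lagrangian, and let $h_t(\zeta,\xi)$ be the least action of a curve from $\zeta$ to $\xi$ in time $t$. The Lax–Oleinik semigroup is

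$$T(t)g(\xi)=\min_{\zeta\in X}\{g(\zeta)+h_t(\zeta,\xi)\}.$$

A *Mather measure* is a probability measure invariant under the Euler–Lagrange flow for which the integral of $L$ is zero. Let $\mathfrak M$ be the set of projections of these measures to $X$. We use the following facts from [9]. For (F4), see also [10, Appendix B].

**(F1)** $S=\{T(t)\}$ is a nonexpansive semigroup of Bellman mappings that commute with adding constants, and $F(S)$ is the set of viscosity solutions of (9). The functions $T(t)g$, with $t\ge1$ and $g\in C(X)$, are equi-Lipschitz. As $t\to\infty$, each $T(t)g$ converges uniformly to an element of $F(S)$.

**(F2)** Action minimizers exist and, together with their momenta, are orbits of the Hamiltonian flow. Those of duration at least $1$ lie in a fixed compact invariant set $\mathcal K\subset T^*X$.

**(F3)** For $w\in F(S)$ and $\xi\in X$, there is a curve $\sigma:(-\infty,0]\to X$ with $\sigma(0)=\xi$ and $w(\xi)=w(\sigma(-t))+\int_{-t}^0L(\sigma,\dot\sigma)$ for all $t>0$.

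**(F4)** There are $C_0,r_0>0$ with the following property. If a minimizer of duration $1$ from $\zeta$ to $\xi$ has initial momentum $p_0$ and final momentum $p_1$, then for tangent vectors $v$ with $|v|\le r_0$,

$$\begin{aligned}h_1(\exp_\zeta v,\xi)&\le h_1(\zeta,\xi)-p_0(v)+C_0|v|^2,\\ h_1(\zeta,\exp_\xi v)&\le h_1(\zeta,\xi)+p_1(v)+C_0|v|^2 .\end{aligned}$$

Using Euler–Lagrange trajectories as competitors and integrating against a Mather measure, we get

$$\int T(t)g\,d\mu\le\int g\,d\mu\qquad(\mu\in\mathfrak M). \tag{10}$$

Define

$$W_H(u)=\Big\{w\in C(X):\ w\le T(t)w\text{ for all }t,\ \int w\,d\mu\le\int u\,d\mu\text{ for all }\mu\in\mathfrak M\Big\}.$$

This set has the form (6).

**Theorem 4.1.** *Let $H$ be a Tonelli Hamiltonian with critical value zero. For every $u\in C(X)$, the set $W_H(u)$ has a greatest element $Q_Hu$, which solves (9). Moreover, there is $c_0>0$, depending only on $X$ and $H$, with the following property. Let $T_n=M_{s_n}$, and suppose (4), (A) and*

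$$s_n\le c_0\log(1/\alpha_n)\quad\text{for all large }n. \tag{11}$$

*Then, for all starting points,*

(i) *the sequence (2) converges uniformly to $Q_Hu$;*

(ii) *the sequence (3) converges uniformly to the unique viscosity solution $\bar x$ of (9) with $\bar x=Q_H(\bar x-A\bar x+\gamma f(\bar x))$.*

Condition (C3) is not needed here. By [7, Proposition 1.2], $Q_H0$ is the vanishing discount limit.

For the proof, fix $w\in F(S)$. Define the *defect* of a curve $\sigma:[t_0,t_1]\to X$ to be

$$w(\sigma(t_0))+\int_{t_0}^{t_1}L(\sigma,\dot\sigma)-w(\sigma(t_1)).$$

Defects are nonnegative and add under concatenation. The least defect of a curve of duration $1$ starting at $\xi$ is the continuous function

$$\delta(\xi)=\min_\zeta\{w(\xi)+h_1(\xi,\zeta)-w(\zeta)\}\ge0 .$$

Put $\hat w=w-\delta/2$. The definition of $\delta$ gives

$$\hat w\le w\le T(1)\hat w . \tag{12}$$

The difficulty with $M_s$ is that a different minimizing curve may be used for each $t\in[0,s]$. The function $\delta$ controls how far apart these curves can be.

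**Lemma 4.2.** *There is $\Lambda>0$, depending only on $X$ and $H$, with the following property. If $w\in F(S)$, $\varphi\in C(X)$ and $\int\varphi\,d\mu>0$ for all $\mu\in\mathfrak M$, then there are $\bar s,\bar a>0$ such that*

$$M_s(\hat w+a\varphi)\ge\hat w\qquad\text{whenever } s\ge\bar s\text{ and }0\le a\le\bar a\,e^{-\Lambda s}.$$

*Proof.* Fix $\xi\in X$, and let $\sigma_*$ be a curve given by (F3). All constants below are independent of $\xi$.

*Step 1: averages along $\sigma_*$.* The average of $L$ along $\sigma_*$ on $[-s,0]$ is $O(1/s)$, and the orbit lies in $\mathcal K$. So every weak limit of the occupation measures of these orbit segments as $s\to\infty$, with $\xi$ allowed to vary, is a Mather measure. By compactness there are $\varepsilon>0$ and $\bar s\ge1$ such that

$$\frac1s\int_0^s\varphi(\sigma_*(-t))\,dt\ge2\varepsilon\qquad(s\ge\bar s). \tag{13}$$

We enlarge $\bar s$ so that $2\|\varphi\|/\bar s\le\varepsilon$.

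*Step 2: comparison of momenta.* Take a minimizer of duration $1$ from $\xi$ to a point $\xi^+$ with defect $\delta(\xi)$, and let $p$ be its initial momentum. Take any minimizer of duration $1$ from a point $\xi^-$ to $\xi$, with defect $d$ and final momentum $p'$. By (F4), for $|v|\le r_0$,

$$\begin{aligned}0&\le w(\xi^-)+h_1(\xi^-,\exp_\xi v)+h_1(\exp_\xi v,\xi^+)-w(\xi^+)\\&\le d+\delta(\xi)+(p'-p)(v)+2C_0|v|^2 .\end{aligned}$$

The momenta are bounded by (F2). We may therefore take for $v$ a fixed small multiple of the vector dual to $p-p'$. This gives

$$|p-p'|^2\le C_1(d+\delta(\xi)). \tag{14}$$

*Step 3: the minimizing curves.* For $t>0$, let $\sigma_t:[-t,0]\to X$ be a minimizer realizing $T(t)(\hat w+a\varphi)(\xi)$. Let $\xi_t$ be its initial point and $d_t$ its defect. Then

$$\Phi(t):=T(t)(\hat w+a\varphi)(\xi)-w(\xi)=d_t-\tfrac12\delta(\xi_t)+a\varphi(\xi_t). \tag{15}$$

Suppose $1\le t\le s$. The first unit piece of $\sigma_t$ shows that $\delta(\xi_t)\le d_t$. Apply (14) to the last unit pieces of $\sigma_t$ and $\sigma_*$. The squared distance between their final momenta is then at most $4C_1(d_t+\delta(\xi))$.

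The Hamiltonian flow is $C^1$, so its Lipschitz constant on the compact invariant set $\mathcal K$ grows at most exponentially in time. Hence there are $C_2,\Lambda>0$, depending only on $X$ and $H$, with

$$\operatorname{dist}(\xi_t,\sigma_*(-t))^2\le C_2e^{\Lambda s}(d_t+\delta(\xi)).$$

By uniform continuity there is $C_3>0$ such that $\varphi(\zeta)\ge\varphi(\zeta')-\varepsilon-C_3\operatorname{dist}(\zeta,\zeta')^2$ for all $\zeta,\zeta'$. Set $\bar a=1/(2C_2C_3)$. For $a\le\bar a e^{-\Lambda s}$, (15) yields

$$\begin{aligned}\Phi(t)&\ge\tfrac12d_t+a\big(\varphi(\sigma_*(-t))-\varepsilon\big)-\tfrac12(d_t+\delta(\xi))\\&=a\big(\varphi(\sigma_*(-t))-\varepsilon\big)-\tfrac12\delta(\xi).\end{aligned}$$

Suppose $t<1$. Continuing $\sigma_t$ by the curve from $\xi$ to $\xi^+$ shows that $\delta(\xi_t)\le d_t+\delta(\xi)$. So (15) gives

$$\Phi(t)\ge a\big(\varphi(\sigma_*(-t))-2\|\varphi\|\big)-\tfrac12\delta(\xi).$$

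Averaging these bounds and using (13), we conclude that

$$\frac1s\int_0^s\Phi(t)\,dt\ge a\Big(\varepsilon-\frac{2\|\varphi\|}s\Big)-\frac{\delta(\xi)}2\ge-\frac{\delta(\xi)}2 .$$

This is the required inequality at $\xi$. □

*Proof of Theorem 4.1.* Set $c_0=1/(2\Lambda)$. Parameters satisfying (4) and (11) exist. It therefore suffices to show that, for any such parameters, (2) converges to a solution of (9) that is the greatest element of $W_H(u)$. Part (ii) then follows from Lemma 2.4.

*Step 1: cluster points.* As in Theorem 3.1, $\{y_n\}$ is bounded. For $w\in F(S)$,

$$\|M_sg-M_{s'}g\|\le\frac{2|s-s'|}{\max\{s,s'\}}\|g-w\| .$$

By (4), Lemma 2.2 applies with $v_n=\theta_nu+(1-\theta_n)M_{s_n}y_n$. It gives $\|y_n-M_{s_n}y_n\|\to0$.

By (F1), $M_{s_n}y_n$ is within $O(1/s_n)$ of a fixed bounded equi-Lipschitz set. Hence $\{y_n\}$ is relatively compact.

Let $y$ be a cluster point. Then $M_{s_n}y\to y$ along a subsequence, so $y=\lim_{t\to\infty}T(t)y\in F(S)$. By (10), for $\mu\in\mathfrak M$,

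$$\int(y_{n+1}-u)\,d\mu\le(1-\alpha_n)\int(y_n-u)\,d\mu .$$

Thus $y\in F(S)\cap W_H(u)$.

*Step 2: a lower bound.* Let $w\in F(S)\cap W_H(u)$ and $\varepsilon>0$. Then $\varphi=u-w+\varepsilon$ satisfies the hypothesis of Lemma 4.2. Fix an integer $\ell\ge1$, and for $n>\ell$ put

$$a_n=\sum_{k=n-\ell}^{n-1}\alpha_k\prod_{j=k+1}^{n-1}\beta_j,\qquad z_n=\hat w+a_n\varphi .$$

Then $|a_{n+1}-\alpha_n-\beta_na_n|\le b^\ell\alpha_{n-\ell}$.

By (11), $\alpha_ke^{\Lambda s_k}\le\sqrt{\alpha_k}$ for large $k$. The increments of $\{s_n\}$ are bounded, so $a_ne^{\Lambda s_n}\to0$. Lemma 4.2 therefore gives $M_{s_n}z_n\ge\hat w$ for large $n$.

Put $B=b^\ell\|\varphi\|$. Since $u\ge\hat w+\varphi-\varepsilon$,

$$\begin{aligned}\alpha_nu+\beta_nz_n+\kappa_nM_{s_n}z_n&\ge\hat w+(\alpha_n+\beta_na_n)\varphi-\alpha_n\varepsilon\\&\ge z_{n+1}-\alpha_n\varepsilon-B\alpha_{n-\ell}.\end{aligned}$$

Subtracting (2) and using (5), we get

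$$\|z_{n+1}-y_{n+1}\|_+\le(1-\alpha_n)\|z_n-y_n\|_++\alpha_n\varepsilon+B\alpha_{n-\ell}.$$

Consequently $d_n=\|z_n-y_n\|_++B\sum_{k=n-\ell}^{n-1}\alpha_k$ satisfies

$$d_{n+1}\le(1-\alpha_n)d_n+\alpha_n(\varepsilon+B)+o(\alpha_n).$$

Since $z_n\to\hat w$, Lemma 2.1 gives $\limsup\|\hat w-y_n\|_+\le\varepsilon+b^\ell\|\varphi\|$. Let $\ell\to\infty$ and then $\varepsilon\to0$. Every cluster point $y$ then satisfies $y\ge\hat w$, and (12) gives

$$y=T(1)y\ge T(1)\hat w\ge w.$$

*Step 3: conclusion.* An arbitrary $w\in W_H(u)$ lies below $\lim_{t\to\infty}T(t)w$. This limit belongs to $F(S)\cap W_H(u)$ by (F1) and (10). Hence every cluster point of $\{y_n\}$ is the greatest element of $W_H(u)$, and the sequence converges. □

The bound (11) is optimal up to the constant. Note that (2) is the case $A=I$, $\gamma=1$, $f\equiv u$ of (3).

**Theorem 4.3.** *Let $\alpha_n=1/(n+1)$ and $\beta_n=1/2$. There are a compact three-dimensional manifold $X$, a smooth Tonelli Hamiltonian with critical value zero, a function $u\in C(X)$ and a constant $c_1>0$ such that (2), with $T_n=M_{s_n}$ and $y_1=0$, has the following properties.*

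(i) *If $s_n\ge c_1\log(1/\alpha_n)$ for all large $n$, then $\limsup_n\max_Xy_n<\min_XQ_Hu$.*

(ii) *For some $\{s_n\}$ satisfying (4), the sequence $\{y_n\}$ converges at no point of $X$.*

*Proof.* Let $X$ be the unit tangent bundle of a compact connected hyperbolic surface. Let $V$ generate its geodesic flow $\phi_t$, and put

$$H(\xi,p)=\tfrac12|p|^2+p(V(\xi)),\qquad L(\xi,v)=\tfrac12|v-V(\xi)|^2 .$$

Constants solve (9), and $\mathfrak M$ is the set of $\phi_t$-invariant probability measures.

Choose $u\in C(X)$ with $0\le u\le1$ that vanishes at exactly one point $\xi_0$. The flow has no rest point, so

$$u_*:=\min_{\mu\in\mathfrak M}\int u\,d\mu>0.$$

The constant $u_*$ belongs to $W_H(u)$. Hence $Q_Hu\ge u_*$.

The flow is exponentially mixing [19]. That is, for the normalized Liouville measure there are $C,c>0$ and an integer $k$ such that, for smooth $g_1,g_2$ and $t\ge0$,

$$\Big|\int g_1\,(g_2\circ\phi_t)-\int g_1\int g_2\Big|\le Ce^{-ct}\|g_1\|_{C^k}\|g_2\|_{C^k}.$$

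Apply this to nonnegative bump functions on balls of radius $r$. They have integrals of order $r^3$ and $C^k$ norms of order $r^{-k}$. For $r=e^{-ct/(2k+7)}$ and large $t$, it follows that any two such balls are joined by an orbit segment of duration $t$. Adjusting the first and last unit pieces of this segment joins the centres of the balls, with action $O(r^2)$. Thus there is $\omega>0$ such that

$$h_t(\zeta,\xi)\le e^{-\omega t}\qquad\text{for all }\zeta,\xi\text{ and all large }t .$$

**(i):** Put $c_1=4/(\omega u_*)$ and $\tau_n=(2/\omega)\log(1/\alpha_n)$. Let $a\ge0$. We always have $T(t)(au)\le a$. For large $n$ and $t\ge\tau_n$, curves starting at $\xi_0$ give $T(t)(au)\le\alpha_n^2$. Since $\tau_n/s_n\le u_*/2$, there is $N$ such that

$$M_{s_n}(au)\le\tfrac12au_*+\alpha_n^2\qquad(n\ge N).$$

Define $a_N=0$, $k_N=\max y_N$, and

$$a_{n+1}=\alpha_n+\tfrac12a_n,\qquad k_{n+1}=(1-\alpha_n)k_n+\kappa_n\big(\tfrac12a_nu_*+\alpha_n^2\big).$$

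By induction, $y_n\le a_nu+k_n$. Since $a_n/\alpha_n\to2$ and $\kappa_n\to1/2$, Lemma 2.1 gives $\limsup k_n\le u_*/2$. Hence $\limsup\max y_n\le u_*/2$, which proves (i).

**(ii):** Consider the short schedule $s_n=c_0\log(n+1)$ and the long schedule $s_n=c_1\log(n+1)$.

Follow the short schedule until $\min y_n>0.9u_*$. Move to the long schedule in steps of size at most $1$, and follow it until $\max y_n<0.6u_*$. Return to the short schedule in the same way, and repeat.

Each waiting stage ends, by Theorem 4.1 or by (i), because neither statement depends on finitely many initial values of $s_n$. Each transition ends because the increments of both schedules tend to zero. The resulting sequence stays between the two schedules and has bounded increments, so (4) holds. At every point of $X$, the values of $y_n$ are above $0.9u_*$ and below $0.6u_*$ infinitely often. □

## 5. Examples

The first example shows that (C3) is the exact parameter condition in Section 3.

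**Example 5.1.** Let $E=\mathbb R^4$ with the maximum norm and the coordinate order. Index the coordinates by $(i,j)\in\{-1,1\}^2$, and put

$$(Tx)(i,j)=\min\{x(j,-1),x(j,1)\},\qquad u(i,j)=j-i,\qquad y_1=0 .$$

Then $T$ is a Bellman mapping. Substitution in (1) shows that $u_t(i,j)=-ti+t^2j-t(1-t)$, so $Qu=0$. We claim that, *under (C1) and (C2), $y_n\to0$ if and only if (C3) holds.*

Sufficiency is Theorem 3.2. For necessity, induction gives $y_n(i,j)=-a_ni+e_nj-k_n$, where $a_1=e_1=k_1=0$ and

$$\begin{aligned}a_{n+1}&=\alpha_n+\beta_na_n,\\ e_{n+1}&=\alpha_n+\beta_ne_n-\kappa_na_n,\\ k_{n+1}&=(1-\alpha_n)k_n+\kappa_n|e_n| .\end{aligned}$$

Suppose $y_n\to0$. Then $a_n\to0$ and $k_n\to0$. Since $\liminf\kappa_n>0$, the third recursion shows that $\{e_n\}$ is negligible. The second can be written as

$$(1-\beta_n)(\theta_n-a_n)=e_{n+1}-\beta_ne_n-\alpha_na_n ,$$

so $\{\theta_n-a_n\}$ is negligible. The first gives

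$$\theta_{n+1}-\theta_n=(\theta_{n+1}-a_{n+1})-\beta_n(\theta_n-a_n),$$

and (C3) follows.

In particular, $y_n\not\to Qu$ for $\beta_n=1/2$ and $\alpha_n=(2+(-1)^n)/(4n+4)$. In uniformly smooth spaces, by contrast, (C1) suffices for averaged mappings [25].

Next, weak convergence in Theorem 3.1 cannot in general be replaced by norm convergence.

**Example 5.2.** Let $E=C([0,1],\mathbb R^2)$ with the maximum norm and the pointwise order. Let $u\equiv(1,0)$ and

$$(Tx)(r)=(1-r^2)\min\{x_1(r),x_2(r)+r\}\,(1,1).$$

This is a Bellman mapping with $T0=0$. Solving (1) gives

$$u_t=tu+(1-t)g_t\,(1,1),\qquad g_t(r)=\frac{(1-r^2)\min\{t,r\}}{t+(1-t)r^2}.$$

We have $0\le g_t\le1$, and $g_t(r)\to0$ for every $r$ as $t\to0$. So $u_t\rightharpoonup0$ by dominated convergence. Since $g_t(t)\to1$, the convergence is not in norm.

Finally, concavity cannot be omitted. The following is an elementary instance of the phenomenon in [29].

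**Example 5.3.** Let $E=\mathbb R^2$ with the maximum norm and the coordinate order. Put $g(r)=r(2+\sin\log|r|)/4$ with $g(0)=0$, and

$$Tx=\big(x_1+g(x_2-x_1)\big)(1,1),\qquad u=(0,1).$$

Since $0<g'<1$ away from $0$, the mapping $T$ is order-preserving and nonexpansive, and $T0=0$. However,

$$u_t=tu+(1-t)\,\frac{2+\sin\log t}{4}\,(1,1),$$

which has no limit as $t\to0$.
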